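# On the number of distinct values under decreasing weight structures with arbitrary priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models with decreasing weights are obtained by averaging equally weighted mixtures over a negative binomial or a Poisson number of components. The growth of the expected number $E(K_n)$ of distinct values in a sample has been derived for particular priors and two values of the negative binomial parameter $s$, while the Poisson case was left open. We treat both families under an arbitrary prior. For negative binomial weights with any $s>0$, we show that $E(K_n)$ equals an explicit transform of the prior, up to an error bounded uniformly in $n$ and in the prior. Its leading term is free of $s$ if and only if $E(K_n)$ is regularly varying with index 0 or 1. For Poisson weights we find the leading term under every prior. It is $\log n/\log\log n$ when the prior has a finite mean, and if the prior also has a density we determine $E(K_n)$ up to $o(1)$. Finally, we characterize the slowly varying rates that each family can attain, and show that Poisson weights can match the growth of $E(K_n)$ in any discrete species sampling model for which it is at least logarithmic.

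## 1 Introduction

A Bayesian nonparametric mixture is built from a discrete random probability measure $\tilde p=\sum_{j\ge1}w_j\delta_{x_j}$, whose atoms are iid from a non-atomic distribution and independent of the weights. The number $K_n$ of distinct values among $n$ draws from $\tilde p$ is the number of components used by a sample, and $E(K_n)$ is a standard guide to prior elicitation. For the Dirichlet process it is of order $\log n$ [Korwar and Hollander, 1973].

Fuentes-García et al. [2010] proposed the decreasing weights
$$
w_j=\sum_{r\ge j}\frac{\pi(r;\theta)}{r},\qquad j=1,2,\dots,\tag{1}
$$
where $\pi(\cdot;\theta)$ is a distribution on the positive integers and $\theta$ is random. For later developments see Hatjispyros et al. [2023] and Mena et al. [2026]. De Blasi et al. [2020] studied two choices of $\pi$: the shifted negative binomial with parameters $(s,p)$ and a prior on $p$, and the shifted Poisson with a prior on its parameter $\lambda$. The case $s=2$ is the geometric process.

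For uniform $p$ they obtained $E(K_n)\sim\frac12(\log n)^2$ when $s=2$, and the same leading term with remainder $O(\log n\log\log n)$ when $s=3$. For $s=2$ they found other powers of $\log n$ by giving $-\log p$ a gamma distribution. They expected the leading term to persist for $s>3$, and left the Poisson case open. De Blasi et al. [2022] added second order terms for $s=2$ with gamma distributions of integer shape, and for $s=3$ with the uniform prior. They conjectured similar conclusions for larger $s$ and other priors.

These results rest on the occupancy theory of Karlin [1967], surveyed by Gnedin et al. [2007], and require inverting the map $j\mapsto w_j$. For fixed geometric weights precise formulae are available [Archibald et al., 2006]. The difficulty with a general prior is that the values of $\theta$ which contribute to $E(K_n)$ move with $n$, so estimates must be uniform in $\theta$.

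In this paper we obtain such estimates for both families. Section 2 gives a comparison inequality which acts on $\pi$ and needs no formula for the weights. Section 3 contains the main results. For negative binomial weights, Theorem 1 evaluates $E(K_n)$ within a constant for every $s$, $n$ and prior. Theorem 2 determines exactly when the leading term is free of $s$. It confirms the conjecture for every prior giving a power of $\log n$, and shows that it fails for growth of order $n^\alpha$, $0<\alpha<1$. Theorem 3 gives the leading term in the Poisson case for every prior, and Theorem 4 refines it for priors with a finite mean. Section 4 describes which growth rates can be attained, and Section 5 concludes. Two technical proofs are given in the Appendix.

## 2 Decreasing weights and a comparison inequality

Let $r$ have distribution $\pi(\cdot;\theta)$ and put $N=r-1$. In the negative binomial case $s>0$ is fixed, $\theta=p\in(0,1)$ and
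$$
P(N=k\mid p)=\binom{k+s-1}{k}p^s(1-p)^k,\qquad k\ge0 .
$$
In the Poisson case $\theta=\lambda>0$ and $N$ is Poisson with mean $\lambda$. A prior is any probability distribution on $(0,1)$ or $(0,\infty)$, respectively.

Throughout, $L=\log n$, $\ell$ denotes a slowly varying function, and $\le_{st}$ is the usual stochastic order. The variables $U$ and $\xi$ are uniform on $(0,1)$ and standard exponential, independent of each other and of everything else. We use Karamata's theorems, the monotone density theorem and Potter's bounds as in Bingham et al. [1987, Chapter 1].

For a positive random variable $X$, the product $UX$ has the nonincreasing density $f_X(x)=E[X^{-1}1(X\ge x)]$, $x>0$. Define
$$
\Phi_t(X)=\int_0^\infty\big(1-e^{-tf_X(x)}\big)\,dx,\qquad t>0 .
$$
For fixed $\theta$, (1) says that $f_r(x)=w_{\lceil x\rceil}$, so $\Phi_n(r)=\sum_j(1-e^{-nw_j})$. On the other hand, $E(K_n\mid\theta)=\sum_j\{1-(1-w_j)^n\}$. From $(1-w)e^w\ge1-w^2$ we get $0\le e^{-nw}-(1-w)^n\le nw^2e^{-nw}\le w/e$ for $w\in[0,1]$. Summing gives the usual Poissonization bound
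$$
0\le E(K_n\mid\theta)-\sum_j(1-e^{-nw_j})\le 1/e,\tag{2}
$$
which holds for any weights with sum one.

The next lemma shows that $\Phi_t$ is stable under bounded changes of $X$, uniformly in $t$. The case $c=0$ is the classical argument for concave functions under majorization [Marshall et al., 2011].

**Lemma 1.** *If $X,Y$ are positive, $c\ge0$ and $X\le_{st}Y+c$, then $\Phi_t(X)\le\Phi_t(Y)+c$ for all $t>0$.*

*Proof.* The function $\zeta(x)=te^{-tf_Y(x)}$ is bounded and nondecreasing. By concavity of $u\mapsto1-e^{-tu}$,
$$
\Phi_t(Y)-\Phi_t(X)\ge\int_0^\infty\zeta\,(f_Y-f_X)\,dx=E\zeta(UY)-E\zeta(UX).\tag{3}
$$
This proves the case $c=0$, and hence $\Phi_t(X)\le\Phi_t(Y+c)$ in general. For $x>c$ we have $f_{Y+c}(x)\le f_Y(x-c)$, while $(0,c]$ contributes at most $c$ to the integral. Thus $\Phi_t(Y+c)\le\Phi_t(Y)+c$. ∎

The negative binomial distribution will be compared with a multiple of $Z_s\sim\mathrm{gamma}(s,1)$. Put
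$$
g_s(x)=f_{Z_s}(x)=\frac1{\Gamma(s)}\int_x^\infty z^{s-2}e^{-z}dz,\qquad
\Psi_s(t)=\int_0^\infty\big(1-e^{-tg_s(x)}\big)\,dx .
$$
For example, $\Psi_2(t)=\int_0^t(1-e^{-u})u^{-1}du$. The following properties are proved in Appendix A.1.

**Lemma 2.** *The function $\Psi_s(t)$ is strictly increasing and strictly concave in $t$, and strictly increasing in $s$. Moreover $\Psi_s(t)\le t$, $\Psi_s(t)\sim t$ as $t\to0$, and, with $\gamma$ Euler's constant,*
$$
\Psi_s(t)=\log t+(s-2)\log\log t+\gamma-\log\Gamma(s)+o(1),\qquad t\to\infty .
$$

## 3 Asymptotic behavior of $E(K_n)$ under arbitrary priors

### 3.1 Negative binomial case

Write $E_s$ to show the dependence on $s$, and set
$$
\beta=-\log(1-p),\qquad A_s(t)=E\big[\Psi_s(t\beta)/\beta\big].
$$

**Theorem 1.** *For every $s>0$, every prior on $p$ and every $n\ge1$,*
$$
-\tfrac12(s-1)^+\le E_s(K_n)-A_s(n)\le2 .
$$

*Proof.* It suffices to treat a fixed $p$. Put $c_+=(s-1)^+/2$ and $c_-=(1-s)^+/2$. For an integer $k\ge1$, the incomplete beta formula for the negative binomial tail gives
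$$
P(N\ge k)=\frac{\Gamma(k+s)}{\Gamma(k)\Gamma(s)}\int_0^{1-p}u^{k-1}(1-u)^{s-1}du=P(Y_k\ge\beta),
$$
where $Y_k$ has density proportional to $e^{-ky}(1-e^{-y})^{s-1}$ on $(0,\infty)$.

For $c>-k$, the ratio of this density to that of $Z_s/(k+c)$ is proportional to $e^{cy}\{(1-e^{-y})/y\}^{s-1}$. The logarithmic derivative of $(1-e^{-y})/y=\int_0^1e^{-vy}dv$ lies in $(-\frac12,0)$. The ratio is therefore nondecreasing for $c=c_+$ and nonincreasing for $c=-c_-$. A monotone likelihood ratio implies stochastic order, so
$$
P(Z_s/\beta\ge k+c_+)\le P(N\ge k)\le P(Z_s/\beta\ge k-c_-).
$$
For $x>1$ we have $P(r\ge x)=P(N\ge k)$ with $k=\lceil x\rceil-1\in[x-1,x)$. It follows that
$$
Z_s/\beta\le_{st}r+c_+,\qquad r\le_{st}Z_s/\beta+1+c_- .
$$
By scaling, $\Phi_n(Z_s/\beta)=\Psi_s(n\beta)/\beta$. Lemma 1 and (2) complete the proof, since $1+c_-+1/e<2$. ∎

The growth of $A_s$ is governed by the prior near $p=0$. To describe it, let
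$$
V(x)=E\big[\beta^{-1}1(\beta>e^{-x})\big],\qquad
C(x)=\int_{-\infty}^xV(y)\,dy=E\big[\beta^{-1}(x+\log\beta)^+\big].
$$
Both are finite, as $V(x)\le e^x$. Let also $M_s(z)=\int_0^\infty g_s(x)^z\,dx$, which is analytic for $0<\operatorname{Re}z<1$.

**Theorem 2.** *Fix $s>0$ and any prior on $p$.*

*(i) Let $s'>0$, $s'\ne s$. The ratio $E_{s'}(K_n)/E_s(K_n)$ is bounded away from $0$ and $\infty$. It tends to 1 if and only if $E_s(K_n)$ is regularly varying with index 0 or 1.*

*(ii) $E_s(K_n)$ is slowly varying if and only if $C(\log n)$ is, and then $E_s(K_n)\sim C(\log n)$. For $a\ge0$,*
$$
E_s(K_n)\sim L^{a+1}\ell(L)\iff V(x)\sim(a+1)x^a\ell(x)\quad(x\to\infty),
$$
*and in that case*
$$
E_s(K_n)-E_2(K_n)=(s-2+o(1))\,V(L)\log L.\tag{4}
$$

*(iii) $E_s(K_n)\sim n\ell(n)$ if and only if $P(p\le1/n)\sim\ell(n)$.*

*(iv) Let $0<\alpha<1$. If $P(p\le1/n)\sim n^{\alpha-1}\ell(n)$, then*
$$
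E_s(K_n)\sim\frac{\Gamma(2-\alpha)M_s(\alpha)}{\alpha}\,n^\alpha\ell(n).
$$
*The converse holds whenever $M_s$ has no zero on the line $\operatorname{Re}z=\alpha$. This is so for every $\alpha$ if $s\ge3/2$, and for all but countably many $\alpha$ otherwise.*

*Proof.* Write $A=A_s$ and $\Psi=\Psi_s$. The function $A$ is increasing, concave and unbounded, with $A(0)=0$. Hence $A(t)\sim A(\lfloor t\rfloor)$, and by Theorem 1 we may work with $A(t)$ in place of $E_s(K_n)$. Since $\beta\sim p$ as $p\to0$, we may also replace $P(p\le x)$ by $F(x)=P(\beta\le x)$.

*Step 1: a negligibility condition.* Let $Q(t)=tP(1<t\beta\le2)$ and consider the condition
$$
Q(t)=o(A(t)),\qquad t\to\infty.\tag{5}
$$
Let $k\ge0$ be measurable and bounded on compact subsets of $(0,\infty)$, with $k(u)/\Psi(u)\to0$ as $u\to0$ and as $u\to\infty$. Put $\hat k(t)=E[k(t\beta)/\beta]$. We claim that (5) implies $\hat k=o(A)$, and that the converse holds if $k$ is continuous and strictly positive.

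Given $\varepsilon>0$, choose $m$ such that $k\le\varepsilon\Psi$ outside $(2^{-m},2^m]$. Then, for a constant $c$ not depending on $t$,
$$
\hat k(t)\le\varepsilon A(t)+c\sum_{|i|\le m}Q(2^it).
$$
As $A(2^it)\le2^mA(t)$ for $|i|\le m$, the first claim follows. The converse follows from $\hat k(t)\ge\frac12Q(t)\min_{[1,2]}k$.

*Step 2: proof of (i).* By Lemma 2, $\Psi_{s'}/\Psi$ is continuous, positive and tends to 1 at $0$ and at $\infty$. This gives the first assertion. The difference $\Psi_{s'}-\Psi$ has a strict constant sign, so Step 1 with $k=|\Psi_{s'}-\Psi|$ shows that $A_{s'}/A\to1$ if and only if (5) holds.

Next take $k(u)=3\Psi(2u)-2\Psi(u)-\Psi(4u)$. It is positive by strict concavity, and is $o(\Psi(u))$ at both ends by Lemma 2. Put $\rho(t)=A(2t)/A(t)\in[1,2]$. Then $\hat k(t)/A(t)=3\rho(t)-2-\rho(t)\rho(2t)$, so (5) is also equivalent to
$$
\rho(2t)=\chi(\rho(t))+o(1),\qquad\chi(x)=3-2/x.\tag{6}
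$$
The map $\chi$ fixes 1 and 2. Thus (6) holds if $A$ is regularly varying with index 0 or 1.

Conversely, assume (6). If $\rho(t)\to1$, the monotone function $A$ is slowly varying. Otherwise there is $\delta\in(0,1)$ such that $\rho(t_0)\ge1+\delta$ for arbitrarily large $t_0$. The map $\chi$ is increasing and $\chi(x)>x$ on $(1,2)$. So, for such a $t_0$ large enough and $t_i=2^it_0$, induction gives $\rho(t_i)\ge1+\delta$ for all $i$. By (6), $\liminf_i\rho(t_i)$ is a fixed point of $\chi$, and therefore equals 2.

Since $A(t)/t$ is nonincreasing, $\rho(t)\ge\rho(t_i)\rho(t_{i+1})/2$ for $t\in[t_i,t_{i+1}]$. Hence $\rho(t)\to2$, and the monotone function $A(t)/t$ is slowly varying. This proves (i), and shows that (5) holds exactly when $A$ has index 0 or 1.

*Step 3: the equivalences in (ii) and (iii).* Both $tF(1/t)$ and $C(\log t)$ are always $O(A(t))$, because $u1(u\le1)+\log^+u=O(\Psi(u))$. Under (5), Step 1 with $k(u)=|\Psi(u)-u1(u\le1)-\log^+u|$ gives
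$$
A(t)\sim tF(1/t)+C(\log t).\tag{7}
$$
By Lemma 2 there is a constant $c$ such that
$$
u1(u\le1)\le c\{\Psi(2u)-\Psi(u)\},\qquad\log^+u\le c\{2\Psi(u)-\Psi(2u)\}.
$$
If $A$ has index 0, the first inequality yields $tF(1/t)=o(A(t))$, so $A(t)\sim C(\log t)$. If $A$ has index 1, the second yields $C(\log t)=o(A(t))$, so $A(t)\sim tF(1/t)$.

For the converses, note that
$$
Q(t)\le2V(\log t),\qquad tF(1/t)=\sum_{i\ge1}2^{-i}Q(2^it).\tag{8}
$$
Suppose that $C(\log t)$ is slowly varying. Then
$$
V(\log t)\log2\le C(\log2t)-C(\log t)=o(C(\log t)),
$$
so (5) holds. By (7) and (8), $A(t)=O(t^{1/2})$, and the index is 0. Suppose instead that $F(1/t)$ is slowly varying. Then $Q(t)=t\{F(2/t)-F(1/t)\}=o(tF(1/t))$, so (5) holds again. The index is now 1, because $tF(1/t)=O(A(t))$.

Finally, $V$ is monotone, so $C(x)\sim x^{a+1}\ell(x)$ is equivalent to $V(x)\sim(a+1)x^a\ell(x)$ by Karamata's theorem and the monotone density theorem.

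*Step 4: proof of (4).* By Lemma 2, the difference
$$
\Psi_s(u)-\Psi_2(u)-(s-2)1(u>e)\log\log u
$$
is bounded for $u>1$, and is at most $u$ in absolute value for $u\le1$. By Fubini's theorem,
$$
A_s(n)-A_2(n)=(s-2)\int_1^\infty V(L-y)\frac{dy}y+O\big(V(L)+nF(1/n)\big).
$$
Potter's bounds and (8) give $nF(1/n)=O(V(L))$. For $0<\varepsilon<1$ and large $n$, the integral lies between $V((1-\varepsilon)L)\log(\varepsilon L)$ and $V(L)\log L+1$. It is thus asymptotic to $V(L)\log L$, and Theorem 1 gives (4).

*Step 5: proof of (iv).* We use the following known result. Let $X,Y$ be independent and positive, let $\kappa>0$, and suppose that $E(Y^{\kappa-\delta}+Y^{\kappa+\delta})<\infty$ for some $\delta>0$. If $P(X>t)$ is regularly varying with index $-\kappa$, then $P(XY>t)\sim E(Y^\kappa)P(X>t)$ [Breiman, 1965]. If $P(XY>t)$ is regularly varying with index $-\kappa$ and $E(Y^{\kappa+i\tau})\ne0$ for all real $\tau$, then $P(X>t)$ is regularly varying with the same index [Jacobsen et al., 2009, Theorem 2.3 and Remark 2.4].

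Let $R$ have density $g_s$, independently of $\beta$, and put $Y=\xi/(Ug_s(R))$. Then $P(Y>u)=Ee^{-uUg_s(R)}=\Psi(u)/u$. Therefore
$$
\frac{A(t)}t=P(Y/\beta>t),\qquad E(Y^{1-z})=\frac{\Gamma(2-z)M_s(z)}z,\quad0<\operatorname{Re}z<1 .
$$
Take $X=1/\beta$ and $\kappa=1-\alpha$. The analytic function $M_s$ has at most countably many zeros, and Appendix A.2 shows that it has none in the strip when $s\ge3/2$. ∎

Let $-\log p\sim\mathrm{gamma}(a,1)$ with $a>0$. Then $V(x)\sim x^a/\Gamma(a+1)$, so for every real $s>0$,
$$
E_s(K_n)\sim\frac{L^{a+1}}{\Gamma(a+2)},\qquad E_s(K_n)-E_2(K_n)=\frac{s-2+o(1)}{\Gamma(a+1)}L^a\log L .
$$
For $s=2$ the constant agrees with De Blasi et al. [2022, Remark 2]. For the uniform prior, their Proposition 1 states that $E_2(K_n)=\frac12L^2+o(L)$. Hence $E_s(K_n)=\frac12L^2+(s-2+o(1))L\log L$, which proves the conjecture of De Blasi et al. [2020].

In contrast, a $\mathrm{beta}(a,b)$ prior with $a<1$ gives
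$$
E_s(K_n)\sim\frac{\Gamma(a+b)M_s(1-a)}{(1-a)\Gamma(b)}\,n^{1-a},
$$
and by (i) no two values of $s$ share the same leading term.

### 3.2 Poisson case

Here $w_j=P(N\ge j\mid\lambda)/\lambda$. Put
$$
H(x)=x\log(x/\lambda)-x+\lambda,\qquad h_n(x)=x(1-e^{-n/x}),\qquad B(t)=E[\lambda(1-e^{-t/\lambda})].
$$
For $n\ge2$, let $J_n=J_n(\lambda)$ be the unique solution of $H(x)=L$ with $x>\lambda$.

**Theorem 3.** *Fix any prior on $\lambda$.*

*(i) $E(K_n)\sim E[h_n(J_n)]$.*

*(ii) $E(K_n)\ge(1-o(1))\{L/\log L+B(n)\}$. If either $P(\lambda>x)=o(1/\log x)$ as $x\to\infty$, or $\liminf B(n)/L>0$, then*
$$
E(K_n)\sim\frac{\log n}{\log\log n}+E\big[\lambda(1-e^{-n/\lambda})\big].\tag{9}
$$

*(iii) For $0\le\alpha<1$,*
$$
E(K_n)\sim n^\alpha\ell(n)\iff\frac{\log n}{\log\log n}+E[\lambda1(\lambda\le n)]\sim\frac{n^\alpha\ell(n)}{\Gamma(1-\alpha)} .
$$

*Proof.* Since $h_n(x)=\Phi_n(x)$ for a constant $x$, Lemma 1 shows that $h_n$ is nondecreasing and 1-Lipschitz. Also, $h_n(x)/x$ is nonincreasing. From its defining equation, $J_n$ increases with $\lambda$, $J_n/\lambda\to1$ as $L/\lambda\to0$, and $J_n\sim L/\log(L/\lambda)$ as $L/\lambda\to\infty$. Given $\varepsilon\in(0,1)$, we can therefore choose $D$ such that
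$$
J_n\le(1+\varepsilon)\lambda\ \text{ if }\lambda\ge DL,\qquad J_n\le2DL\ \text{ if }\lambda\le DL.\tag{10}
$$

(i) Fix $\lambda$ and let $m=\lceil J_n\rceil$. By Jensen's inequality,
$$
\sum_{j\le m}(1-e^{-nw_j})\le h_n(m)\le h_n(J_n)+1 .
$$
By (1) and Chernoff's bound, $\sum_{j>m}w_j\le P(N\ge m\mid\lambda)\le e^{-H(J_n)}=1/n$. With (2), this gives
$$
E(K_n\mid\lambda)\le h_n(J_n)+3.\tag{11}
$$

We turn to the lower bound. As $w_j\le1/\lambda$ and $(1-e^{-nw})/w$ decreases in $w$, we have $E(K_n\mid\lambda)\ge h_n(\lambda)$. If $\lambda\ge DL$, this is at least $(1-\varepsilon)h_n(J_n)$ by (10).

For smaller $\lambda$ we use $j!\le e\,j^{j+1/2}e^{-j}$, which gives
$$
w_j\ge\frac{P(N=j\mid\lambda)}\lambda\ge\frac{e^{-H(j)}}{e\lambda\sqrt j},\qquad j\ge1.\tag{12}
$$
Let $\lambda<DL$, put $j=\lfloor\lambda+(1-\varepsilon)(J_n-\lambda)\rfloor$, and suppose that $j\ge1$. If $j\ge\lambda$, then $H(j)\le(1-\varepsilon)L$ by convexity. If $j<\lambda$, then $H(j)\le\lambda-j\le1$. For large $n$, (10) and (12) thus give $nw_j\ge n^\varepsilon/\{e(2DL)^{3/2}\}$, which tends to infinity uniformly in $\lambda<DL$. The weights decrease, so $E(K_n\mid\lambda)\ge(1-\varepsilon)j$ for large $n$. This also holds if $j=0$.

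Since $j\ge(1-\varepsilon)J_n-1$, we conclude that, for all large $n$ and all $\lambda>0$,
$$
E(K_n\mid\lambda)\ge(1-\varepsilon)^2h_n(J_n)-1 .
$$
Integrating this and (11) proves (i), as $E(K_n)\to\infty$.

(ii) Let $\Delta_n=h_n(J_n)-h_n(\lambda)\in[0,J_n]$, so that $E[h_n(J_n)]=B(n)+E\Delta_n$. For fixed $\lambda$ we have $\Delta_n\sim L/\log L$. On $\{\lambda\le\sqrt L\}$ we have $\Delta_n\le J_n(\sqrt L)\le3L/\log L$ for large $n$. Bounded convergence gives
$$
E[\Delta_n1(\lambda\le\sqrt L)]\sim L/\log L,
$$
which proves the lower bound. By (10),
$$
E[\Delta_n1(\lambda>\sqrt L)]\le\varepsilon B(n)+2DL\,P(\lambda>\sqrt L).
$$
The last term is $o(L/\log L)$ under the first condition and $o(B(n))$ under the second. This proves (9).

(iii) Put $b(x)=E[\lambda1(\lambda\le x)]$. We have
$$
(1-e^{-1})\,nP(\lambda>n)\le B(n),\qquad P(\lambda>x)\le\sum_{i\ge0}\frac{b(2^{i+1}x)}{2^ix}.
$$
Together with the lower bound in (ii), these show that either side of (iii) implies $P(\lambda>x)=O(x^{-\delta})$ for some $\delta>0$. We may therefore assume (9).

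By Karamata's Tauberian theorem and the monotone density theorem, a nondecreasing $S\ge0$ with $ES(t/\xi)<\infty$ satisfies
$$
ES(t/\xi)=t\int_0^\infty e^{-tx}S(1/x)\,dx\sim t^\alpha\ell(t)\iff S(t)\sim\frac{t^\alpha\ell(t)}{\Gamma(1-\alpha)} .
$$
Let $\sigma(x)=\log x/\log\log x$ for $x\ge e^e$, and $\sigma(x)=0$ otherwise. The case $\alpha=0$ gives $E\sigma(t/\xi)\sim\sigma(t)$, while $Eb(t/\xi)=B(t)$ exactly. Taking $S=\sigma+b$ proves (iii). ∎

**Remark.** Formula (9) does not hold for every prior. Put mass $m_k=(\log\lambda_k)^{-1/2}$ at $\lambda_k=\log n_k$ and the remaining mass at 1. Let the integers $n_k$ grow so fast that $\sum_km_k<1$, $n_k\sum_{i>k}m_i\le1$ and $\lambda_{k-1}\le\sqrt{\lambda_k}$. Along $n=n_k$ the right side of (9) is asymptotic to $m_k\lambda_k$. But $J_{n_k}(\lambda_k)=e\lambda_k$, so (i) gives $E(K_{n_k})\ge(e-o(1))m_k\lambda_k$.

For priors with a finite mean, such as the conjugate gamma priors, much more can be said. Let $W$ be the principal branch of the Lambert function and put
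$$
T_n=T_n(\lambda)=\frac{L}{W(L/(e\lambda))}.
$$
For fixed $\lambda$, this quantity appears in Briggs et al. [2009] as an approximation to the maximum of a Poisson sample. That maximum concentrates on two adjacent integers [Anderson, 1970, Kimber, 1983], and the proof of (ii) below uses the same mechanism.

**Theorem 4.** *Suppose that $E\lambda<\infty$.*

*(i) For all $n\ge2$, $\;-4-7E\lambda\le E(K_n)-E(T_n)\le3$.*

*(ii) If $\lambda$ has a density, then $E(K_n)=E(T_n)-1+o(1)$.*

*(iii) If $E|\log\lambda|<\infty$, then*
$$
E(K_n)=\frac{\log n}{\log\log n}\left(1+\frac{\log\log\log n+1+E\log\lambda+o(1)}{\log\log n}\right).
$$

*Proof.* Write $T=T_n$ and $\omega=W(L/(e\lambda))$. Then $T=L/\omega=\lambda e^{1+\omega}$ and $H(T)=L+\lambda$. Distinguishing $\omega\ge1$ from $\omega<1$ gives $T\le L+e^2\lambda$, so $T$ is integrable. As functions of $u=\log\lambda$,
$$
\frac{d\omega}{du}=-\frac\omega{1+\omega},\qquad\frac{dT}{du}=\frac L{\omega(1+\omega)}.\tag{13}
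$$

(i) Since $T>J_n$, (11) gives $E(K_n\mid\lambda)\le T+3$. We show that $E(K_n\mid\lambda)\ge T-4-7\lambda$. Let $j=\lfloor T-2-4\lambda\rfloor$. If $j<e\lambda$, then $T<3+7\lambda$ and there is nothing to prove. Otherwise $j\ge1$ and $H'(j)=\log(j/\lambda)\ge1$. By convexity,
$$
L+\lambda-H(j)\ge(T-j)\log(j/\lambda)\ge2\log(j/\lambda)+4\lambda .
$$
By (12) and $\log\lambda\le\lambda-1$,
$$
\log(nw_j)\ge\tfrac32\log j+3\lambda-3\log\lambda-1\ge\log j .
$$
Hence $E(K_n\mid\lambda)\ge j(1-e^{-j})\ge j-1\ge T-4-4\lambda$. Integrating over $\lambda$ proves (i).

(ii) Write $T-\frac12=j_n+\eta_n$, with $j_n$ an integer and $\eta_n\in[0,1)$. By (13), $dT/du$ is positive, increases with $u$, and tends to infinity with $n$ for each $u$. Van der Corput's first derivative test gives $\int_Ie^{2\pi ikT}du\to0$ for every bounded interval $I$ and every integer $k\ne0$. Approximating the density of $\log\lambda$ in mean by step functions, we get $Ee^{2\pi ikT}\to0$. So $\eta_n$ converges in distribution to the uniform law on $(0,1)$.

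Now fix $\lambda$. Since $w_{i+1}/w_i\le\lambda/(i+1)$, we have $w_j\sim e^{-\lambda}\lambda^{j-1}/j!$ as $j\to\infty$. Stirling's formula gives, for integers $j$ with $|j-T|\le2$,
$$
\log(nw_j)=H(T)-H(j)-\tfrac12\log j+O(1)=(T-j-\tfrac12)\log T+O(1).
$$
Fix $\delta\in(0,\frac12)$. When $\delta\le\eta_n\le1-\delta$, it follows that $nw_{j_n}\ge cT^\delta$ and $nw_{j_n+1}\le T^{-\delta}/c$, where $c>0$ depends only on $\lambda$. For such $n$, once large,
$$
|E(K_n\mid\lambda)-j_n|\le j_ne^{-nw_{j_n}}+\sum_{i>j_n}nw_i\le Te^{-cT^\delta}+2T^{-\delta}/c,
$$
and the right side tends to zero.

As $P(\eta_n\notin[\delta,1-\delta])\to2\delta$ and $\delta$ is arbitrary, $E(K_n\mid\lambda)-j_n\to0$ in probability. By the proof of (i), this difference is at most $5+7\lambda$ in absolute value. Dominated convergence gives
$$
E(K_n)=E(T)-\tfrac12-E\eta_n+o(1)=E(T)-1+o(1).
$$

(iii) Let $\omega_0=W(L/e)=\log L-\log\log L-1+o(1)$. By (13), $|\omega_0-\omega|\le|\log\lambda|$, and $\omega_0-\omega\to\log\lambda$ for each $\lambda$. On $\{\lambda\le\sqrt L\}$ we have $\omega\ge\frac13\log L$ for large $n$. Since $T-L/\omega_0=L(\omega_0-\omega)/(\omega\omega_0)$, dominated convergence gives
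$$
E\big[(T-L/\omega_0)1(\lambda\le\sqrt L)\big]=\frac{L\,(E\log\lambda+o(1))}{(\log L)^2}.
$$
The event $\{\lambda>\sqrt L\}$ contributes $O(\sqrt L)$, by $T\le L+e^2\lambda$ and Markov's inequality. Finally,
$$
\frac1{\omega_0}=\frac1{\log L}+\frac{\log\log L+1+o(1)}{(\log L)^2},
$$
and (i) completes the proof. ∎

## 4 Attainable growth rates

Since the results above cover all priors, they also tell which growth rates can be elicited. Say that a family *attains* a sequence $(a_n)$ if $E(K_n)\sim a_n$ for some prior not depending on $n$.

**Corollary 1.** *Let $(a_n)$ be slowly varying with $a_n\to\infty$.*

*(i) For any $s>0$, the negative binomial family attains $(a_n)$ if and only if $a_n\sim G(\log n)$ for a convex function $G$.*

*(ii) The Poisson family attains $(a_n)$ if and only if $a_n\sim\log n/\log\log n+b_n$ for a nonnegative nondecreasing sequence $(b_n)$.*

*Proof.* (i) Necessity follows from Theorem 2(ii), because $C$ is convex. Conversely, $G$ is eventually increasing, and its right derivative satisfies $G'(x)\le G(x+1)=e^{o(x)}$ for large $x$. Choose $x_0$ such that $G'(x_0)>0$ and
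$$
m=1-\int_{(x_0,\infty)}e^{-x}\,dG'(x)>0 .
$$
Let the law of $\beta$ be the image of the measure $e^{-x}dG'(x)$ on $(x_0,\infty)$ under $x\mapsto e^{-x}$, plus an atom of mass $m$ at $m/G'(x_0)$. Then $V(x)=G'(x-)$ for large $x$, so $C-G$ is eventually constant. Apply Theorem 2(ii).

(ii) Necessity is Theorem 3(iii) with $\alpha=0$. Conversely, $b_n=O(n^{1/2})$, so $\sum_k(b_k-b_{k-1})/k<\infty$. For $k_0$ large, put mass $(b_k-b_{k-1})/k$ at each integer $k>k_0$ and the rest at 1. Then $E[\lambda1(\lambda\le n)]=b_n+O(1)$, and Theorem 3(iii) applies. ∎

For example, the Poisson family attains both $L/\sqrt{\log L}$ and $L(2+\sin\log L)$. No negative binomial family attains either, because $G(x)/x$ has a limit in $(0,\infty]$ when $G$ is convex and tends to infinity.

At and above the logarithmic scale, no regularity of the target rate is needed.

**Corollary 2.** *Let $K_n'$ be the number of distinct values in a sample from any discrete random probability measure, with $\liminf E(K_n')/\log n>0$. Let $w^*$ be the mass of the atom containing the first observation. If $\lambda$ is distributed as $1/w^*$, the Poisson weights satisfy $E(K_n)\sim E(K_n')$.*

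*Proof.* Let $(w_j')$ be the masses of the atoms. Since $w^*$ is a size-biased pick from them,
$$
B(n)=E\frac{1-e^{-nw^*}}{w^*}=E\sum_j(1-e^{-nw'_j})=E(K_n')+O(1),
$$
by (2). Thus the second condition in Theorem 3(ii) holds, and $L/\log L=o(B(n))$. ∎

This covers the Dirichlet process, the Pitman–Yor process with positive discount, and every negative binomial model of Section 3.1.

## 5 Concluding remarks

The two families behave differently under their conjugate priors. With a gamma prior, Poisson weights give $E(K_n)\sim\log n/\log\log n$ whatever the hyperparameters. This is slower than for any Dirichlet process, and the hyperparameters enter only the third term, through $E\log\lambda$. Faster growth requires $E\lambda=\infty$, and with such priors Poisson weights attain every rate that negative binomial weights attain. For the latter, $s$ leaves the leading term unchanged throughout the slowly varying regime, but changes its constant when the index lies in $(0,1)$.

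These statements concern the prior mean. By Karlin's strong law and Theorem 1, $K_n\sim\beta^{-1}\log n$ almost surely under every negative binomial specification. Superlogarithmic growth of $E(K_n)$ therefore comes from increasingly rare small values of $p$, which matters when $E(K_n)$ is used for elicitation.

One point remains open. For $s<3/2$ we have not determined whether $M_s$ has zeros in $0<\operatorname{Re}z<1$, so the converse in Theorem 2(iv) is proved there only outside a countable set of indices.

## A Properties of the gamma kernel

### A.1 Proof of Lemma 2

Write $g=g_s$. Monotonicity and strict concavity in $t$ are inherited from the integrand. As $g$ is a density, $\Psi_s(t)\le t$, and $\Psi_s(t)/t\to1$ as $t\to0$ by dominated convergence.

For $s'>s$, couple $Z_{s'}=Z_s+Z'$ with $Z'>0$, and apply (3) with $X=Z_s$ and $Y=Z_{s'}$. The function $\zeta=te^{-tg_{s'}}$ is strictly increasing, so $\Psi_{s'}(t)>\Psi_s(t)$.

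As $x\to\infty$, $g(x)\sim-g'(x)=x^{s-2}e^{-x}/\Gamma(s)$. Put $x_t=\log t+(s-2)\log\log t-\log\Gamma(s)$. Then $tg(x_t+u)\to e^{-u}$ for every real $u$, and
$$
\Psi_s(t)-x_t=\int_0^\infty\big(1-e^{-tg(x_t+u)}\big)du-\int_{-x_t}^0e^{-tg(x_t+u)}du .
$$
Choose $x_0>0$ with $-g'/g\ge\frac12$ on $[x_0,\infty)$. For large $t$ we have $tg(x_t+u)\le2e^{-u/2}$ when $u\ge0$, and $tg(x_t+u)\ge\frac12e^{-u/2}$ when $x_0-x_t\le u\le0$. The range $u<x_0-x_t$ contributes at most $x_0e^{-tg(x_0)}\to0$. By dominated convergence, $\Psi_s(t)-x_t$ tends to the mean of the distribution function $\exp(-e^{-u})$, which is $\gamma$. ∎

### A.2 Absence of zeros of $M_s$ for $s\ge3/2$

We use a classical observation, of the kind found in Pólya [1918]. If $f$ is positive, nonincreasing and integrable near 0, its Laplace transform has no zero $z=\alpha+i\tau$ with $\alpha>0$. This is clear for $\tau=0$. For $\tau\ne0$, the function $e^{-\alpha y}f(y)$ is strictly decreasing, and pairing consecutive half periods gives $\int_0^\infty e^{-\alpha y}f(y)\sin(|\tau|y)\,dy>0$.

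For $s>1$, $g(0)=1/(s-1)$ is finite. Let $x(y)$ be the increasing function defined by $g(x(y))=g(0)e^{-y}$. Then $x'(y)=q(x(y))$, where
$$
q(x)=-\frac{g(x)}{g'(x)}=E\big[(1+\xi/x)^{s-2}\big],
$$
and
$$
M_s(z)=g(0)^z\int_0^\infty e^{-zy}q(x(y))\,dy .
$$
If $s\ge2$, then $q$ is nonincreasing and the observation applies.

If $3/2\le s<2$, put $d=2-s\in(0,\frac12]$. Then $q(x)=E[\{x/(x+\xi)\}^d]$ increases from $q(0+)=0$ to 1, with $q'>0$. Each function $x\mapsto x/(x+\xi)$ is concave, so $q^{1/d}$ is concave by the reverse Minkowski inequality. As $2d\le1$, $q^2=(q^{1/d})^{2d}$ is concave too. Hence $qq'$ is positive and nonincreasing. Integration by parts gives
$$
zM_s(z)=g(0)^z\int_0^\infty e^{-zy}(qq')(x(y))\,dy,
$$
and the observation applies again. ∎

## References

C. W. Anderson. Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.*, 7:99–113, 1970.

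M. Archibald, A. Knopfmacher and H. Prodinger. The number of distinct values in a geometrically distributed sample. *European J. Combin.*, 27:1059–1081, 2006.

N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

L. Breiman. On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.*, 10:323–331, 1965.

K. M. Briggs, L. Song and T. Prellberg. A note on the distribution of the maximum of a set of Poisson random variables. arXiv:0903.4373, 2009.

P. De Blasi, A. F. Martínez, R. H. Mena and I. Prünster. On the inferential implications of decreasing weight structures in mixture models. *Comput. Statist. Data Anal.*, 147:106940, 2020.

P. De Blasi, R. H. Mena and I. Prünster. Asymptotic behavior of the number of distinct values in a sample from the geometric stick-breaking process. *Ann. Inst. Statist. Math.*, 74:143–165, 2022.

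R. Fuentes-García, R. H. Mena and S. G. Walker. A new Bayesian nonparametric mixture model. *Comm. Statist. Simulation Comput.*, 39:669–682, 2010.

A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.*, 4:146–171, 2007.

S. J. Hatjispyros, C. Merkatas and S. G. Walker. Mixture models with decreasing weights. *Comput. Statist. Data Anal.*, 179, 2023.

M. Jacobsen, T. Mikosch, J. Rosiński and G. Samorodnitsky. Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.*, 19:210–242, 2009.

S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17:373–401, 1967.

A. C. Kimber. A note on Poisson maxima. *Z. Wahrsch. Verw. Gebiete*, 63:551–552, 1983.

R. M. Korwar and M. Hollander. Contributions to the theory of Dirichlet processes. *Ann. Probab.*, 1:705–711, 1973.

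A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

R. H. Mena, C. Merkatas, T. Nicoleris and C. E. Rodríguez. Species sampling priors through exact augmentation. arXiv:2611.13323, 2026.

G. Pólya. Über die Nullstellen gewisser ganzer Funktionen. *Math. Z.*, 2:352–383, 1918.
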